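# Limits of Confidence and Universality in Learning the Weighted Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho$ be a probability measure on $[0,1]^d\times[-1,1]$ with regression function $f_\rho$, and suppose that its marginal has an unknown density $\mu$ on which no bound is imposed. DeVore, Kerkyacharian, Picard and Temlyakov proposed to learn $f_\mu:=\mu f_\rho$ from $m$ samples and gave upper bounds in $L_2$. We determine how far such bounds can be improved. The error is measured in $L_p$, $1<p\le\infty$. The priors are balls of $B^s_q(L_\tau)$ with $s/d>(1/\tau-1/p)_+$, defined through a fixed wavelet basis. For each of them we find, up to constants, the minimax rate and the best exponent in the probability that the error exceeds a small $\eta$ beyond this rate. When $p=\tau=2$ the exponent is $m\eta^{2+d/s}$, in place of the familiar $m\eta^2$. Finitely many of these balls have a common algorithm which is optimal in probability if and only if they share the value of $s-d/\tau$. A corresponding necessary condition is proved for all compact, convex, symmetric priors. We also find the best rate in expectation for algorithms which do not know the ball. When $p=\tau=2$ it is $(\ln m/m)^{s/(2s+d)}$, although no logarithm is needed if $s$ is known.

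## 1 Introduction

We shall study the variant of the regression problem introduced in §5 of DeVore, Kerkyacharian, Picard and Temlyakov [6]. The bounds proved there resemble those for ordinary regression. We shall see that the best possible bounds are different, both in the confidence they give and in the extent to which one algorithm can attain them for several priors. This introduction describes the setting, recalls what is known, and states our results.

### 1.1 The learning problem

Let $X:=[0,1]^d$ and $Z:=X\times[-1,1]$. We denote by $\mathcal M$ the set of Borel probability measures $\rho$ on $Z$ whose marginal is absolutely continuous, $d\rho_X=\mu\,dx$. The regression function $f_\rho(x)$ is the conditional mean of $y$ given $x$. From independent samples $\mathbf z=((x_i,y_i))_{i=1}^m$ we wish to construct an approximation $f_{\mathbf z}$ to
$$f_\mu:=\mu f_\rho .$$
A measurable map $\mathbf z\mapsto f_{\mathbf z}$ is an *estimator*. A sequence of estimators, one for each $m\ge2$, is an *algorithm*.

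In the banking example of [6], $x$ describes a client, $y$ is the profit on a loan, and the integral of $f_\mu$ over a set is the expected profit from lending to the clients in that set. For a second example, let $y=\pm1$ label two equally likely populations. Then $2f_\mu$ is the difference of their densities.

A prior is an assumption $f_\mu\in\Theta$, and we write $\mathcal M(\Theta):=\{\rho\in\mathcal M: f_\mu\in\Theta\}$. As in [6], nothing is assumed about $\mu$. This is essential for our lower bounds.

### 1.2 Measuring the performance of an algorithm

We fix $1<p\le\infty$ throughout, and $\|\cdot\|_p$ is the norm of $L_p(X)$ with Lebesgue measure. The two benchmarks of [6], transferred to $f_\mu$, are the minimax error and the *accuracy confidence function*:
$$e_m(\Theta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta)}E\|f_\mu-f_{\mathbf z}\|_p,\qquad \mathbf{AC}_m(\Theta,\eta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta)}\rho^m\{\|f_\mu-f_{\mathbf z}\|_p>\eta\}.$$
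An algorithm is *optimal in expectation* for $\Theta$ if its worst expected error is at most $Ce_m(\Theta)$. It is *semi-optimal* if this holds with an extra power of $\ln m$. It is *optimal in probability* if there are $C_1,C_2>0$ such that
$$\sup_{\rho\in\mathcal M(\Theta)}\rho^m\{\|f_\mu-f_{\mathbf z}\|_p>\eta\}\le C_1\mathbf{AC}_m(\Theta,C_2\eta),\qquad m\ge2,\ \eta>0. \tag{1.1}$$
One would like *universal* algorithms, which are optimal for many priors at once.

### 1.3 Known bounds

Theorems 5.1 and 5.2 of [6] concern $p=2$ and priors with linear approximation order $r$, such as balls of $B^{rd}_\infty(L_2)$. With $r$ known, they give the expected error $(\ln m/m)^{r/(2r+1)}$ for uniformly bounded orthonormal systems, and a further factor $\sqrt{\ln m}$ for wavelets. For fixed $\eta$, the exponents in their probability bounds are smaller than $m$ by a power of $m$. No lower bounds or universal estimators for $f_\mu$ are given there. For differences of bounded densities, Sugiyama et al. [15] come within an arbitrarily small power of $m$ of the classical $L_2$ rate.

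The case $y\equiv1$ is density estimation. There the rate over bounded densities in a ball of $B^{rd}_q(L_\tau)$ changes form at $p=(2r+1)\tau$ [8]. Unbounded densities are studied by Birgé [2]. Adaptation to Sobolev smoothness in $L_2$ costs nothing in that problem [9].

Antoniadis, Pensky and Sapatinas [1] and Pensky [14] treat models in which the noise level has known isolated singularities. They find the $L_2$ rates up to logarithms and show that a singularity can slow the rate. A concentrated marginal has a similar effect here, but its location and shape are unknown.

### 1.4 The results of this paper

By a *Besov ball* we shall mean a ball $\Theta$ of radius $R>0$ in $B^s_q(L_\tau)$, as defined by wavelet coefficients in §2.2, where
$$0<\tau,q\le\infty,\qquad r:=s/d>(1/\tau-1/p)_+ .$$
We associate to it the numbers
$$\alpha:=r-\frac1\tau+\frac1p,\qquad \beta:=r-\frac1\tau+1,\qquad a:=\frac r{2r+1},\qquad b:=\frac{\alpha}{2\beta}=\frac12-\frac{1-1/p}{2\beta}. \tag{1.2}$$
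Thus $0<b<1/2$, and $b$ is a strictly increasing function of $s-d/\tau$. We have $b>a$, $b=a$ or $b<a$ according as $p$ is less than, equal to or greater than $(2r+1)/(r+1/\tau)$. We put
$$\varepsilon_m:=\varepsilon_m(\Theta):=m^{-\min(a,b)}(\ln m)^\gamma,\qquad \gamma:=\begin{cases}\dfrac{(1/\tau-1/q)_+}{2r+1},& a=b,\ \tau\ne2,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{1.3}$$

**Theorem 1.1** *Let $1<p\le\infty$ and let $\Theta$ be a Besov ball. There are $c,C,\eta_0>0$ such that for all $m\ge2$,*
$$\mathbf{AC}_m(\Theta,\eta)\ge \tfrac17,\qquad 0<\eta\le c\,\varepsilon_m, \tag{1.4}$$
$$\mathbf{AC}_m(\Theta,\eta)\ge \tfrac14e^{-Cm\eta^{1/b}},\qquad 0<\eta\le\eta_0. \tag{1.5}$$
*There is an estimator with values in $\Theta$, not depending on $\eta$, for which*
$$\sup_{\rho\in\mathcal M(\Theta)}\rho^m\{\|f_\mu-f_{\mathbf z}\|_p>\eta\}\le e^{-cm\eta^{1/b}},\qquad \eta\ge C\varepsilon_m. \tag{1.6}$$
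*These estimators form an algorithm which is optimal in probability, and $e_m(\Theta)\asymp\varepsilon_m$.*

Since $1/b>2$, the confidence $e^{-cm\eta^2}$ of ordinary regression is not available for any Besov ball. In $L_2$ the classical rate $m^{-r/(2r+1)}$ holds exactly when $\tau\ge2$, so the classes of [6] lie on the boundary of its range. For Hölder balls in the uniform norm the rate is $m^{-s/(2s+2d)}$.

The first part of our next result needs no smoothness. Call $\Theta\ne\{0\}$ *admissible* if it is a nonempty compact subset of $L_p(X)$, if $t\Theta\subset\Theta$ for $|t|\le1$, and if $\Theta-\Theta\subset K_\Theta\Theta$ for some $K_\Theta\ge1$. Every nonzero compact, convex, symmetric set is admissible, and so is every Besov ball. The best interpolation inequality between $L_1$ and $L_p$ on $\Theta$ is recorded by the modulus
$$\omega_\Theta(\delta):=\sup\{\|g\|_p:\ g\in\Theta,\ \|g\|_1\le\delta\}.$$

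**Theorem 1.2** *Let $1<p\le\infty$.*

*(i) Let $\Theta,\Theta'$ be admissible. Suppose that an algorithm is optimal in probability for $\Theta$, and that $\|f_\mu-f_{\mathbf z}\|_p\to0$ in probability for each $\rho\in\mathcal M(\Theta')$. Then $\omega_{\Theta'}\le C\omega_\Theta$ on $(0,1]$. In particular, one algorithm can be optimal in probability for both priors only if $\omega_\Theta\asymp\omega_{\Theta'}$ on $(0,1]$.*

*(ii) Finitely many Besov balls have a common algorithm which is optimal in probability if and only if $s-d/\tau$ is the same for all of them. An algorithm which is optimal in probability for one Besov ball fails to converge for some fixed $\rho\in\mathcal M(\Theta')$ whenever $\Theta'$ is a Besov ball with a smaller value of $s-d/\tau$.*

In expectation, the price of universality is at most logarithmic, and we can give it exactly.

**Theorem 1.3** *Let $1<p\le\infty$.*

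*(i) There is an algorithm, depending only on $p$ and the wavelet basis, such that for every Besov ball $\Theta$,*
$$\sup_{\rho\in\mathcal M(\Theta)}E\|f_\mu-f_{\mathbf z}\|_p\le C(\Theta)\Big(\varepsilon_m+\Big(\frac{\ln m}m\Big)^{b}\Big),\qquad m\ge2. \tag{1.7}$$

*(ii) Let $\Theta$ be a Besov ball. If an algorithm is semi-optimal for some Besov ball with the same $\tau$ and a larger $s$, then it satisfies the reverse of (1.7) on $\Theta$, with a positive constant, for all large $m$.*

For $p=\tau=2$, the right side of (1.7) has the order found in Theorem 5.1 of [6]. When $r$ is known, a direct variance computation removes that logarithm. Theorem 1.3 shows that an algorithm which also serves a smoother class cannot remove it. We stress that all of our results concern $f_\mu$, and make no claim about universal estimation of $f_\rho$.

Several of our tools come from earlier work. The comparison of two measures behind Theorems 1.2 and 1.3 is the one used by Lepski [11] and Brown and Low [3] for estimation at a point. A logarithmic price in a global norm also occurs under privacy constraints [4]. The exponent $2b$ appears in Uppal, Singh and Póczos [17] as the power of the contamination level in robust density estimation. Theorem 1.2 is close in spirit to the theorem of Liu and Gao [12] that one cannot adapt to smoothness and contamination together, although our data are not contaminated. Our upper bounds follow the optimal recovery viewpoint of [7], with a selection rule in the manner of [10]. The main difficulty in them is that an arbitrary marginal may be concentrated at many scales at once. Lemma 4.3 deals with this.

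Constants $c,C$ may change at each occurrence. They may depend on $p$, the basis and the priors, but not on $m$ or $\rho$.

## 2 Priors described by wavelet coefficients

### 2.1 Wavelet decompositions

We fix an orthonormal basis $\{\psi_I\}$ of $L_2(X)$ made of continuous compactly supported wavelets, for example the one obtained from [5] by tensor products. Its indices are divided into levels $\nabla_j$, $j\ge0$, with the scaling functions placed in $\nabla_0$. Let $n_j:=2^{jd}$, let $S_I\subset X$ be a closed box supporting $\psi_I$, and let $\chi_I$ be its indicator. We shall use the following standard properties. For $I\in\nabla_j$,
$$\#\nabla_j\asymp n_j,\qquad \operatorname{diam}S_I\le C2^{-j},\qquad |\psi_I|\le Cn_j^{1/2}\chi_I, \tag{2.1}$$
and a cube of side $2^{-j}$ meets at most $C$ of the sets $S_I$, $I\in\nabla_j$. We call the last property *bounded overlap*.

It follows that $\|\psi_I\|_1\asymp n_j^{-1/2}$. It is convenient to normalize in $L_1$:
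$$\varphi_I:=\frac{\psi_I}{\|\psi_I\|_1},\qquad \tilde\varphi_I:=\|\psi_I\|_1\psi_I,\qquad \theta_I(g):=\int_X g\tilde\varphi_I\,dx .$$
Then $\|\varphi_I\|_p\asymp n_j^{1-1/p}$ and $|\tilde\varphi_I|\le C\chi_I$. For a sequence $\theta=(\theta_I)$ we denote its restriction to $\nabla_j$ by $\theta_j$, and we set
$$\|\theta\|_*:=\Big\|\sum_{j\ge0}n_j\sum_{I\in\nabla_j}|\theta_I|\chi_I\Big\|_p .$$
From (2.1) and bounded overlap,
$$\Big\|\sum_I\theta_I\varphi_I\Big\|_p\le C\|\theta\|_*,\qquad \|\theta_j\|_*\le Cn_j^{1-1/p}\|\theta_j\|_{\ell_p}. \tag{2.2}$$

### 2.2 Besov balls

The Besov ball $\Theta$ consists of the functions $\sum_I\theta_I\varphi_I$ with
$$\big\|\big(n_j^\beta\|\theta_j\|_{\ell_\tau}\big)_{j\ge0}\big\|_{\ell_q}\le R. \tag{2.3}$$
We identify such a function with its coefficient sequence. When the wavelets are sufficiently regular relative to $s$, the left side is equivalent to the usual quasi-norm of $B^s_q(L_\tau)$. Our proofs use only (2.3).

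By (2.2) and Hölder's inequality, each $\theta\in\Theta$ satisfies $\|\theta_j\|_*\le Cn_j^{-\min(r,\alpha)}$. Let $P_m$ set all coefficients of levels $j>m$ to zero. Then
$$\|\theta\|_*\le C,\qquad \|\theta-P_m\theta\|_*\le C2^{-cm},\qquad\theta\in\Theta. \tag{2.4}$$
In particular, $\Theta$ is compact in $L_p(X)$ and admissible.

### 2.3 The critical case

We collect here some identities for the case $a=b$, which will serve for both the lower and the upper bounds. In this case
$$\frac1p=a+\frac{1-2a}\tau,\qquad 1-\frac1p=(1-2a)\beta. \tag{2.5}$$
Hence either $p=\tau=2$, or $p$ lies strictly between $2$ and $\tau$. Suppose that $\tau\neq2$. Given $\sigma,B>0$, define positive numbers $k_j=k_j(\sigma,B)$ and $u_j$ by
$$k_j^{1/2-1/\tau}=\sigma n_j^\beta/B,\qquad u_j:=\sigma k_j^{-1/2}.$$
One should think of $k_j$ coefficients of size $u_j$ at level $j$. From the definition and (2.5),
$$n_j^\beta k_j^{1/\tau}u_j=B,\qquad n_j^{1-1/p}k_j^{1/p}u_j=\sigma^{2a}B^{1-2a}. \tag{2.6}$$
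Moreover $k_j=k_0n_j^\kappa$, where $\kappa:=\beta/(1/2-1/\tau)$ satisfies
$$\kappa<0\ \text{ if }\tau<2,\qquad \kappa>2\ \text{ if }\tau>2. \tag{2.7}$$

Let $k_j^0:=k_j(m^{-1/2},1)$, $N:=m^{1/(2r+1)}$ and $N':=m^{1/(2\beta)}$. Then
$$k_j^0=(n_j/N')^\kappa,\qquad k_j^0/n_j=(n_j/N)^{\kappa-1}. \tag{2.8}$$
Therefore $J:=\{j:1\le k_j^0\le n_j\}$ consists of the levels for which $n_j$ lies between $N$ and $N'$. We have $\#J\le C\ln m$, and $k_j^0\le N$ for $j\in J$.

## 3 Lower bounds

In this section we shall prove (1.4) and (1.5). Each construction uses a single marginal, so the bounds remain true if the estimator is told what $\mu$ is.

Given a probability density $\mu$ and a function $g$ with $|g|\le\mu$, let $\rho[\mu,g]$ be the measure on $X\times\{-1,1\}$ with density $(\mu(x)+yg(x))/2$. Its marginal has density $\mu$, and $f_\mu=g$. The chi-square divergence between two such measures is
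$$\chi^2(\rho[\mu,g],\rho[\mu,g'])=\int_{\{\mu>0\}}\frac{(g-g')^2\mu}{\mu^2-g'^2}\,dx. \tag{3.1}$$

### 3.1 Two measures

The marginal which best hides a function $g$ is proportional to $|g|$. If $0<\delta:=\|g\|_1\le1$, we define
$$\rho_g:=\rho[\,|g|/\delta,\,g\,],\qquad \pi_g:=\rho[\,|g|/\delta,\,0\,].$$

**Lemma 3.1** *For every measurable $\Omega\subset Z^m$ we have $\rho_g^m(\Omega)^2\le e^{m\delta^2}\pi_g^m(\Omega)$.*

**Proof:** By (3.1), $\chi^2(\rho_g,\pi_g)=\delta^2$. So $d\rho_g^m/d\pi_g^m$ has second moment $(1+\delta^2)^m$ under $\pi_g^m$. Now apply the Cauchy–Schwarz inequality. □

**Lemma 3.2** *Let $\Theta$ be a Besov ball and $\delta_0:=\min(1,R)$. There is $c_0>0$ such that for each $0<\delta\le\delta_0$ some $g\in\Theta$ has $\|g\|_1=\delta$ and $\|g\|_p>2c_0\delta^{2b}$.*

**Proof:** Take the largest $j$ with $\delta n_j^\beta\le R$, any $I\in\nabla_j$, and $g:=\delta\varphi_I$. Since $1-1/p=\beta-\alpha$, we have $\|g\|_p\asymp\delta n_j^{\beta-\alpha}\asymp\delta^{\alpha/\beta}$. □

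**Proof of (1.5):** Write $\eta=c_0\delta^{2b}$ with $\delta\le\delta_0$, take $g$ from Lemma 3.2, and let $\Omega:=\{\|f_{\mathbf z}\|_p>\eta\}$. If $\rho_g^m(\Omega)\le1/2$, the error under $\rho_g$ exceeds $\eta$ with probability at least $1/2$. Otherwise $\pi_g^m(\Omega)\ge\frac14e^{-m\delta^2}$ by Lemma 3.1, and $\Omega$ is the event that the error under $\pi_g$ exceeds $\eta$. □

The choice $\delta=\delta_0/(2\sqrt m)$ in this argument shows that
$$\mathbf{AC}_m(\Theta,cm^{-b})\ge1/7. \tag{3.2}$$

### 3.2 Many measures

We shall use Assouad's argument (see [16]) with unequal weights.

**Lemma 3.3** *Let $p<\infty$ and let $\Lambda$ be a finite set of indices with pairwise disjoint $S_I$. Let $w_I\ge1/m$ satisfy $\sum_\Lambda w_I=1$, and put $t_I:=c_1(w_I/m)^{1/2}$ with $0<c_1\le1/4$. Suppose that $g_v:=\sum_\Lambda v_It_I\varphi_I$ belongs to $\Theta$ for every choice of signs $v$. Then*
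$$\mathbf{AC}_m(\Theta,\eta)\ge1/7\quad\text{whenever}\quad \eta^p<S/8,\qquad S:=\sum_{I\in\Lambda}\|t_I\varphi_I\|_p^p .$$

**Proof:** Let $\mu:=\sum_\Lambda w_I|\varphi_I|$, so that $|g_v|\le\mu/4$. If $v$ and $v'$ differ in one sign, (3.1) bounds the Kullback–Leibler information between $\rho[\mu,g_v]^m$ and $\rho[\mu,g_{v'}]^m$ by $16c_1^2/3\le1/3$. By Pinsker's inequality their total variation distance is less than $1/2$.

Draw $v$ uniformly at random, and let $\hat v_I$ be a sign minimizing $\|f_{\mathbf z}-\hat v_It_I\varphi_I\|_{L_p(S_I)}$. Each $\hat v_I$ is wrong with probability at least $1/4$, and
$$\|f_{\mathbf z}-g_v\|_p^p\ge W:=\sum_{\hat v_I\ne v_I}\|t_I\varphi_I\|_p^p .$$
Since $W\le S$ and $EW\ge S/4$, the event $W\ge S/8$ has probability at least $1/7$. The same is then true for some fixed $v$. □

**Proof of (1.4):** The bound (3.2) settles the case $b<a$, which includes $p=\infty$. It also settles any bounded range of $m$. We may therefore assume that $a\le b$ and that $m$ is large.

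Choose $j$ with $n_j\le m^{1/(2r+1)}<n_{j+1}$. By bounded overlap, there are $k$ indices in $\nabla_j$ with disjoint $S_I$, where $cn_j\le k\le n_j$. Let $w_I:=1/k$. The quasi-norm (2.3) of $g_v$ is at most $Cc_1n_j^{r+1/2}m^{-1/2}\le Cc_1$, so $g_v\in\Theta$ if $c_1$ is small. Also $S^{1/p}\asymp(n_j/m)^{1/2}\asymp m^{-a}$. This proves (1.4) when $\gamma=0$.

Now let $\gamma>0$, so that §2.3 applies. Fix $c'<c''$ strictly between $1/(2r+1)$ and $1/(2\beta)$. Let
$$J':=\{j:m^{c'}\le n_j\le m^{c''}\},\qquad L:=\#J'\asymp\ln m .$$
We take $k_j$ and $u_j$ corresponding to $\sigma:=(Lm)^{-1/2}$ and $B:=L^{-1/q}$. The ratio $k_j/k_j^0$ is a fixed power of $L$. Hence (2.8) gives, for large $m$,
$$1\le k_j\le m/L,\qquad k_j/n_j\le m^{-c},\qquad j\in J'.$$

We select $\lfloor k_j\rfloor$ indices at each level $j\in J'$, one at a time and from coarse to fine, keeping all the sets $S_I$ disjoint. To see that this is possible, note that an index chosen at level $i\le j$ excludes at most $Cn_j/n_i$ indices of level $j$. The total number excluded is thus at most $Cn_jLm^{-c}<\#\nabla_j$.

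Give each selected index of level $j$ the weight $w_I:=1/(L\lfloor k_j\rfloor)$. Then $t_I\asymp c_1u_j$. By (2.6), the quasi-norm of $g_v$ is at most $Cc_1BL^{1/q}=Cc_1$, so again $g_v\in\Theta$ for small $c_1$. By (2.6) and (2.5),
$$S^{1/p}\asymp L^{1/p}\sigma^{2a}B^{1-2a}=m^{-a}L^{(1-2a)(1/\tau-1/q)}\asymp\varepsilon_m .$$
Lemma 3.3 completes the proof. □

## 4 Estimates for $f_\mu$

We shall now show that the lower bounds are attained. As in [6], we start from the empirical coefficients. These and their errors are
$$\hat\theta_I:=\frac1m\sum_{i=1}^my_i\tilde\varphi_I(x_i),\qquad \xi_I:=\hat\theta_I-\theta_I(f_\mu).$$
Let $\mu_I:=\rho_X(S_I)$. The summands are independent and bounded by $C\chi_I(x_i)$, and $E\xi_I=0$. Therefore, for every $\rho\in\mathcal M$,
$$E\xi_I^2\le C\frac{\mu_I}m,\qquad E\xi_I^4\le C\Big(\frac{\mu_I^2}{m^2}+\frac{\mu_I}{m^3}\Big),\qquad \sum_{I\in\nabla_j}\mu_I\le C. \tag{4.1}$$

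### 4.1 Measuring the noise against the prior

Noise is harmful only to the extent that it can be mistaken for an element of the prior. For a set $H$ of sequences and a sequence $v$ we therefore define
$$D_H(v):=\sup_{\theta\in H}\big\|\big(\min(|\theta_I|,|v_I|)\big)_I\big\|_* .$$
This functional is subadditive in $v$, and it satisfies $D_H(v)\le\|v\|_*$ and $D_H(v)\le\sum_jD_H(v_j)$. Also $D_{AH}\le AD_H$ for $A\ge1$. In §§4.1–4.3, $\Theta$ is a Besov ball and $D:=D_\Theta$.

**Lemma 4.1** *If $\|v_j\|_{\ell_1}\le\delta$ for all $j$, then $D(v)\le C\delta^{2b}$.*

**Lemma 4.2** *For every $\rho\in\mathcal M$ and $m\ge2$ we have $ED(\xi)\le C\varepsilon_m$.*

Both proofs begin with a bound at one level. Suppose that $\|v_j\|_{\ell_\nu}\le\delta$, where $\nu$ is $1$ or $2$, and let $\theta\in\Theta$. The $k$-th largest of the numbers $\min(|\theta_I|,|v_I|)$, $I\in\nabla_j$, is at most $\min(\delta k^{-1/\nu},Rn_j^{-\beta}k^{-1/\tau})$. We group these numbers into blocks of ranks $[k,2k)$ and use (2.2). This gives
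$$D(v_j)\le CT_{j,\nu}(\delta),\qquad T_{j,\nu}(\delta):=\sum_k\min\big(\delta k^{1-1/\nu}h^{\beta-\alpha},\ k^{-r}h^{-\alpha}\big),\quad h:=\frac{n_j}k, \tag{4.2}$$
where $k$ runs over the powers of $2$ with $1\le k\le\#\nabla_j$. Here $h$ is also a power of $2$, $h\ge c$, and the pair $(k,h)$ determines $j$. We shall sum by means of the elementary inequality
$$\sum_{t\in2^{\mathbb Z}}\min(Ut^{\lambda},Vt^{-\lambda'})\le C(\lambda,\lambda')\,U^{\frac{\lambda'}{\lambda+\lambda'}}V^{\frac{\lambda}{\lambda+\lambda'}},\qquad U,V,\lambda,\lambda'>0. \tag{4.3}$$

**Proof of Lemma 4.1:** Summing first over $h$, we obtain
$$\sum_jT_{j,1}(\delta)\le C\delta^{2b}\sum_kk^{-r(1-2b)}\le C\delta^{2b}.\qquad\square$$

**Proof of Lemma 4.2 when $a\ne b$ or $\tau=2$:** Let $\sigma:=m^{-1/2}$. We have $E\|\xi_j\|_{\ell_2}\le C\sigma$ by (4.1), and $T_{j,2}(\delta)\le(1+\delta/\sigma)T_{j,2}(\sigma)$. Hence
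$$ED(\xi_j)\le CT_{j,2}(\sigma). \tag{4.4}$$
If $b<a$, we sum first over $h$ and find
$$\sum_jT_{j,2}(\sigma)\le C\sigma^{2b}\sum_{k\ge1}k^{(2r+1)(b-a)}\le Cm^{-b}.$$
If $a<b$, we sum first over $k$ and find
$$\sum_jT_{j,2}(\sigma)\le C\sigma^{2a}\sum_{h\ge c}h^{2\beta(a-b)}\le Cm^{-a}.$$
If $a=b$ and $\tau=2$, then $p=2$. In this case (2.2) gives directly $ED(\xi_j)\le C\min(\sigma n_j^{1/2},n_j^{-r})$, and the sum over $j$ is at most $Cm^{-a}$. □

### 4.2 The critical case

In the remaining case, each of about $\ln m$ levels can contribute $m^{-a}$. Level $j$ does so when the marginal is spread over about $k_j$ cubes of that level. The next lemma shows that the same mass cannot be so arranged at many levels. For $0<\zeta<1$ we write
$$\Phi(t):=\min(t^{1+\zeta},t^{1-\zeta}),\qquad t\ge0.$$

**Lemma 4.3** *Let $k_j=k_0n_j^\kappa$ with $k_0>0$ and $\kappa\notin[0,1]$. Then*
$$\sum_{j\ge0}\frac1{k_j}\sum_{I\in\nabla_j}\Phi(k_j\mu_I)\le C,$$
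*where $C$ depends on $\kappa$ and $\zeta$, but not on $k_0$ or $\rho_X$.*

**Proof:** The function $\Phi$ is increasing, and $\Phi(At)\le A^2\Phi(t)$ for $A\ge1$. Each $\mu_I$ is at most $C\rho_X(Q)$ for some dyadic cube $Q$ of side $2^{-j}$ which meets $S_I$. By bounded overlap, we may therefore replace the sets $S_I$ by these cubes.

Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and put $V_j(x):=1/(k_j\rho_X(Q_j(x)))$. This is finite $\rho_X$-almost everywhere. We have to bound
$$\sum_{j\ge0}\int_X\min(V_j,1/V_j)^\zeta\,d\rho_X. \tag{4.5}$$
If $\kappa<0$, then $V_{j+1}\ge2^{-d\kappa}V_j$. The sum of the integrands is then bounded at each point by two geometric series.

Let $\kappa>1$ and $\lambda:=2^{d(1-\kappa)}<1$. A cube $Q$ of level $j$ and positive mass has at most $2^d$ children of positive mass. Thus
$$\int_QV_{j+1}\,d\rho_X\le\frac{2^d}{k_{j+1}}=\lambda\int_QV_j\,d\rho_X .$$
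The function $G(t):=t^\zeta/(1+t^\zeta)$ is increasing and concave, and $V_j$ is constant on $Q$. Jensen's inequality on each $Q$ gives $\int G(V_{j+1})\,d\rho_X\le\int G(\lambda V_j)\,d\rho_X$. Furthermore,
$$G(t)-G(\lambda t)\ge\frac{(1-\lambda^\zeta)t^\zeta}{(1+t^\zeta)^2}\ge\frac{1-\lambda^\zeta}4\min(t,1/t)^\zeta .$$
So the $j$-th term of (4.5) is at most $C\int(G(V_j)-G(V_{j+1}))\,d\rho_X$. These bounds telescope, and $0\le G\le1$. □

We also need to add the levels in $L_p$ without loss.

**Lemma 4.4** *Let $(A_j)$ be a positive geometric sequence with ratio different from $1$, and let $0<\zeta<p<\infty$. Consider finitely many numbers $v_{j,l}\ge0$, at most $K$ for each $j$. Then*
$$\Big(\sum_{j,l}A_jv_{j,l}\Big)^p\le C\sum_{j,l}A_j^p\max(v_{j,l}^{p-\zeta},v_{j,l}^{p+\zeta}),$$
*where $C$ depends only on the ratio, $p$, $\zeta$ and $K$.*

**Proof:** Denote the sum on the right by $U^p$; we may assume $U>0$. Both $v_{j,l}^{p-\zeta}$ and $v_{j,l}^{p+\zeta}$ are at most $(U/A_j)^p$. Hence
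$$A_jv_{j,l}\le U\min\big((U/A_j)^{\zeta/(p-\zeta)},(A_j/U)^{\zeta/(p+\zeta)}\big),$$
and these bounds sum to at most $CU$. □

**Proof of Lemma 4.2 when $a=b$ and $\tau\ne2$:** We use the notation of §2.3 with $\sigma:=m^{-1/2}$.

*Levels outside $J$.* Consider the two entries of the minimum which defines $T_{j,2}(\sigma)$. Their geometric mean with weights $2a$ and $1-2a$ is $m^{-a}$, and their ratio is $(k/k_j^0)^{1/\tau-1/2}$. The minimum is therefore at most $m^{-a}\min(k/k_j^0,k_j^0/k)^c$. From (4.4),
$$\sum_{j\notin J}ED(\xi_j)\le Cm^{-a}\Big(\sum_{k_j^0<1}(k_j^0)^c+\sum_{k_j^0>n_j}(n_j/k_j^0)^c\Big)\le Cm^{-a}, \tag{4.6}$$
since both series are geometric by (2.7) and (2.8).

*Levels in $J$.* We may assume $J\ne\emptyset$. Let $\xi_J$ be the restriction of $\xi$ to these levels. Take $k_j$ and $u_j$ corresponding to $\sigma$ and
$$B:=R(\#J)^{(1/\tau-1/q)_+},$$
and put $F:=\sigma^{2a}B^{1-2a}$. Then $F\le C\varepsilon_m$. Since $k_j^0\le N$ on $J$ and $k_j/k_j^0$ is a fixed power of $B$, we also have $k_j\le Cm$ on $J$.

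Fix $\theta\in\Theta$. For $I\in\nabla_j$, $j\in J$, let
$$\bar\theta_I:=|\theta_I|/u_j,\qquad \bar\xi_I:=|\xi_I|/u_j,\qquad v_I:=\min(\bar\theta_I,\bar\xi_I).$$
If $\tau<\infty$, then (2.6), (2.3) and Hölder's inequality give
$$\sum_{j\in J}\frac1{k_j}\sum_{I\in\nabla_j}\bar\theta_I^\tau=B^{-\tau}\sum_{j\in J}\big(n_j^\beta\|\theta_j\|_{\ell_\tau}\big)^\tau\le1. \tag{4.7}$$
If $\tau=\infty$, we have instead $\bar\theta_I\le1$.

Choose $0<\zeta<1$ so small that $|p-2|\ge3\zeta$ and $|p-\tau|>\zeta$. We claim that
$$\max(v_I^{p-\zeta},v_I^{p+\zeta})\le\bar\theta_I^\tau+\Phi(\bar\xi_I^2), \tag{4.8}$$
where the first term on the right is omitted if $\tau=\infty$. Indeed, when $\tau<p<2$, the left side is at most $v_I^\tau$ if $v_I\le1$, and at most $v_I^{2-2\zeta}=\Phi(v_I^2)$ if $v_I>1$. When $2<p<\tau$, it is at most $v_I^{2+2\zeta}=\Phi(v_I^2)$ if $v_I\le1$, and at most $v_I^\tau$ if $v_I>1$. The last case does not occur for $\tau=\infty$. The claim follows by monotonicity.

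The sequence $A_j:=n_ju_j$ has ratio $2^{d(1-\kappa/2)}\ne1$, and $A_j^p/n_j=F^p/k_j$ by (2.6). We apply Lemma 4.4 to the numbers $v_I$ with $x\in S_I$ and integrate over $x$. Using (4.8) and (4.7), and taking the supremum over $\theta$, we arrive at
$$D(\xi_J)^p\le CF^p\Big(1+\sum_{j\in J}\frac1{k_j}\sum_{I\in\nabla_j}\Phi(\bar\xi_I^2)\Big). \tag{4.9}$$

Let $t_I:=k_j\mu_I$. Since $u_j^2=1/(mk_j)$, (4.1) gives $E\bar\xi_I^2\le Ct_I$ and $E\bar\xi_I^4\le C(t_I^2+t_Ik_j/m)$. By the inequalities of Jensen and Hölder,
$$E\Phi(\bar\xi_I^2)\le(E\bar\xi_I^2)^{1-\zeta}\min\big(1,(E\bar\xi_I^4)^\zeta\big)\le C\Phi(t_I)+Ct_I(k_j/m)^\zeta .$$
We insert this in (4.9). The terms $\Phi(t_I)$ contribute at most a constant to the sum, by Lemma 4.3 and (2.7). The other terms contribute at most $C\sum_{j\in J}(k_j/m)^\zeta\le C$, because $(k_j)$ is geometric and $k_j\le Cm$ on $J$. Hence $ED(\xi_J)\le CF\le C\varepsilon_m$. Together with (4.6), this proves the lemma. □

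### 4.3 Bounds in probability

**Lemma 4.5** *For every $\rho\in\mathcal M$, $m\ge2$ and $\lambda>0$,*
$$\rho^m\big\{D(\xi)>C\varepsilon_m+C(\lambda/m)^b\big\}\le e^{-\lambda}.$$

**Proof:** By Lemma 4.2, the set $\Omega:=\{\mathbf z:D(\xi(\mathbf z))\le C\varepsilon_m\}$ has measure at least $1/2$ for a suitable $C$. It is closed, by (2.4) and the continuity of the wavelets. Let $l(\mathbf z)$ be the least number of samples that must be changed to move $\mathbf z$ into $\Omega$.

Changing one sample changes $l$ by at most $1$. The bounded differences inequality [13] says that each of the events $l-El\ge t$ and $El-l\ge t$ then has probability at most $e^{-2t^2/m}$. The second bound gives $El\le\sqrt{(m\ln2)/2}$. The first now shows that $l\le\sqrt{m(1+\lambda)}$ with probability at least $1-e^{-\lambda}$.

If $\mathbf z$ differs from $\mathbf z'\in\Omega$ in $l$ samples, bounded overlap gives $\|\xi_j(\mathbf z)-\xi_j(\mathbf z')\|_{\ell_1}\le Cl/m$ for every $j$. By subadditivity and Lemma 4.1,
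$$D(\xi(\mathbf z))\le C\varepsilon_m+C(l/m)^{2b}.$$
The lemma follows because $m^{-b}\le C\varepsilon_m$. □

### 4.4 The estimator

One construction will serve for all of our upper bounds. Let $\mathcal H$ be a finite family of nonempty compact sets of sequences which vanish at the levels $j>m$. Let a number $t_H\ge0$ be given for each $H\in\mathcal H$. We define
$$\Delta(v):=\max_{H\in\mathcal H}(D_H(v)-t_H)_+$$
and
$$(H^*,\theta^*)\in\operatorname*{arg\,min}_{H\in\mathcal H,\ \theta'\in H}\big(t_H+\Delta(\hat\theta-\theta')\big),\qquad f_{\mathbf z}:=\sum_I\theta^*_I\varphi_I. \tag{4.10}$$
Since $\Delta$ is a continuous function of finitely many coordinates, a minimizer exists and can be chosen measurably. We do not consider the cost of computing it.

**Lemma 4.6** *If $f_\mu$ lies in a Besov ball $\Theta$ and $P_m\Theta\subset H\in\mathcal H$, then*
$$\|f_\mu-f_{\mathbf z}\|_p\le C\big(t_H+\Delta(\xi)+2^{-cm}\big).$$

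**Proof:** Let $\theta:=P_m\theta(f_\mu)\in H$ and $\xi^*:=\hat\theta-\theta^*$. At the levels $j\le m$,
$$|\theta_I-\theta_I^*|\le\min\big(|\theta_I|+|\theta_I^*|,\ |\xi_I|+|\xi_I^*|\big).$$
The right side is at most the sum of the four minima formed by taking one term from each entry. Therefore
$$\begin{aligned}\|\theta-\theta^*\|_*&\le D_H(\xi)+D_H(\xi^*)+D_{H^*}(\xi)+D_{H^*}(\xi^*)\\&\le2\big(t_H+\Delta(\xi)\big)+2\big(t_{H^*}+\Delta(\xi^*)\big)\le4\big(t_H+\Delta(\xi)\big),\end{aligned}$$
where the last step uses (4.10). We conclude by (2.2) and (2.4). □

**Corollary 4.7** *Let $\Theta_1,\dots,\Theta_K$ be Besov balls with the same value of $b$. There is an algorithm with values in $\bigcup_i\Theta_i$ such that for each $i$,*
$$\sup_{\rho\in\mathcal M(\Theta_i)}\rho^m\{\|f_\mu-f_{\mathbf z}\|_p>\eta\}\le Ke^{-cm\eta^{1/b}},\qquad\eta\ge C\varepsilon_m(\Theta_i). \tag{4.11}$$
*It is optimal in probability for every $\Theta_i$.*

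**Proof:** Use (4.10) with the sets $H_i:=P_m\Theta_i\subset\Theta_i$ and $t_{H_i}:=C\varepsilon_m(\Theta_i)$. By Lemma 4.5, $\Delta(\xi)\le C(\lambda/m)^b$ outside a set of measure at most $Ke^{-\lambda}$. Lemma 4.6 with $\lambda=cm\eta^{1/b}$ gives (4.11).

To verify (1.1), note that the error never exceeds some constant $\eta_1$, so only $\eta\le\eta_1$ matters. We take $C_1:=7K$ and $C_2$ small. For $\eta<C\varepsilon_m(\Theta_i)$, (1.1) follows from (1.4). For $C\varepsilon_m(\Theta_i)\le\eta\le\eta_1$ we have $C_2\eta\le\eta_0$, and (1.1) follows from (1.5) and (4.11). □

**Proof of Theorem 1.1:** The lower bounds were proved in §3. The case $K=1$ of Corollary 4.7 gives (1.6) and optimality in probability. Integrating (1.6) gives $e_m(\Theta)\le C(\varepsilon_m+m^{-b})\le C\varepsilon_m$, and (1.4) gives the reverse inequality. □

## 5 Universal estimators

### 5.1 Universality in probability

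The reason for Theorem 1.2 is that an optimal algorithm must be very reliable on pure noise. By Lemma 3.1, it must then also give a small output whenever $f_\mu$ is small in $L_1$ and the marginal is proportional to $|f_\mu|$. To apply this to a general prior, we need an upper bound for its accuracy confidence function. The minimum distance method of Yatracos [18] provides one.

**Lemma 5.1** *Let $\Theta$ be admissible and $0<\delta\le1$. Then*
$$\mathbf{AC}_m\big(\Theta,7K_\Theta\,\omega_\Theta(\delta)\big)\le C(\Theta,\delta)\,e^{-2m\delta^2},\qquad m\ge2.$$
*Moreover, $\mathbf{AC}_m(\Theta,\eta)\to0$ as $m\to\infty$, for each $\eta>0$.*

**Proof:** Let $g_1,\dots,g_n\in\Theta$ be a $\delta$-net of $\Theta$ in $L_1$. Put $s_{kl}:=\operatorname{sign}(g_k-g_l)$ and
$$M(g):=\max_{k,l}\Big|\int_Xgs_{kl}\,dx-\frac1m\sum_{i=1}^my_is_{kl}(x_i)\Big| .$$
Let $f_{\mathbf z}$ minimize $M$ over the net. By Hoeffding's inequality, $M(f_\mu)\le2\delta$ outside a set of measure at most $2n^2e^{-2m\delta^2}$.

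When $M(f_\mu)\le2\delta$, choose $g_l$ with $\|g_l-f_\mu\|_1\le\delta$. Then $M(f_{\mathbf z})\le M(g_l)\le3\delta$, and hence $\|f_{\mathbf z}-g_l\|_1\le6\delta$. It follows that $(f_{\mathbf z}-f_\mu)/(7K_\Theta)$ lies in $\Theta$ and has $L_1$ norm at most $\delta$. This proves the first assertion.

The second follows from the first, because compactness in $L_p$ implies $\omega_\Theta(\delta)\to0$ as $\delta\to0$. □

**Proof of Theorem 1.2:** (i) Let the algorithm satisfy (1.1) for $\Theta$. Fix $0<\delta\le1$ and a nonzero $g\in\Theta'$ with $\|g\|_1\le\delta$. Put
$$\eta:=7K_\Theta\,\omega_\Theta(\delta)/C_2,\qquad \Omega_m:=\{\mathbf z\in Z^m:\|f_{\mathbf z}\|_p>\eta\}.$$
The measure $\pi_g$ has $f_\mu=0$, so it belongs to $\mathcal M(\Theta)$. By (1.1) and Lemma 5.1, $\pi_g^m(\Omega_m)\le C_1C(\Theta,\delta)e^{-2m\delta^2}$. Lemma 3.1 now gives
$$\rho_g^m(\Omega_m)^2\le C_1C(\Theta,\delta)e^{-m\delta^2}\longrightarrow0 .$$
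By assumption $f_{\mathbf z}\to g$ in probability under $\rho_g$, and so $\|g\|_p\le\eta$. Taking the supremum over $g$, we obtain $\omega_{\Theta'}(\delta)\le(7K_\Theta/C_2)\,\omega_\Theta(\delta)$.

An algorithm which is optimal in probability for an admissible prior converges for each measure in its class, by Lemma 5.1. If it is optimal for both $\Theta$ and $\Theta'$, we may therefore exchange their roles.

(ii) For any $g$, bounded overlap gives $\|\theta_j(g)\|_{\ell_1}\le C\|g\|_1$. If $g$ lies in a Besov ball $\Theta$, then (2.2) and Lemma 4.1 yield
$$\|g\|_p\le C\|\theta(g)\|_*= CD_\Theta(\theta(g))\le C\|g\|_1^{2b}.$$
Together with Lemma 3.2, this shows that $\omega_\Theta(\delta)\asymp\delta^{2b}$ on $(0,1]$.

If $\Theta'$ has a smaller value of $s-d/\tau$, it has a smaller $b$, and $\omega_{\Theta'}/\omega_\Theta$ is unbounded near $0$. The failure of convergence and the necessity of the condition now follow from (i). Sufficiency is Corollary 4.7. □

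**Remark 5.2** For two Besov balls with different $b$, the argument uses (1.1) at just one sufficiently small $\eta$ and for one fixed measure. The function $g$ can be taken to be a multiple of a single wavelet. The measure for which the algorithm fails then has a continuous, bounded marginal density.

### 5.2 Universality in expectation

**Proof of Theorem 1.3:** (i) Let $\mathcal H$ consist of the balls (2.3), truncated by $P_m$, for which $\beta$, $1/\tau$ and $1/q$ lie in $\{0,1/m,2/m,\dots,m\}$ and the radius lies in $\{1,\dots,m\}$. No other restriction is placed on these parameters. Then $\#\mathcal H\le8m^7$.

For $H\in\mathcal H$, let $t_H$ be the least $t\ge0$ such that
$$\sup_{\rho\in\mathcal M}E\big(D_H(\xi)-t\big)_+\le m^{-8}.$$
This number is finite because $D_H$ is bounded, and it does not depend on the unknown measure. We use the estimator (4.10). By construction,
$$E\Delta(\xi)\le8/m,\qquad\rho\in\mathcal M. \tag{5.1}$$

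Fix a Besov ball $\Theta$. For large $m$, its parameters $\beta,1/\tau,1/q$ are within $1/m$ of grid values. For $j\le m$, the numbers $n_j^{1/m}$, $(\#\nabla_j)^{1/m}$ and $(m+1)^{1/m}$ are bounded independently of $m$. Passing to the grid values therefore changes the quasi-norm of a truncated sequence by at most a constant factor. So for large $m$ there is $H\in\mathcal H$ with
$$P_m\Theta\subset H\subset C\Theta .$$
For this set $D_H\le CD_\Theta$, and $D_\Theta\le C$ by (2.4). Lemma 4.5 with $\lambda=9\ln m$ shows that for $t=C(\varepsilon_m+(\ln m/m)^b)$, every $\rho\in\mathcal M$ and large $m$,
$$E\big(D_H(\xi)-t\big)_+\le Cm^{-9}\le m^{-8}.$$
Hence $t_H\le t$, and (1.7) follows from Lemma 4.6 and (5.1). For the finitely many remaining $m$ the error is bounded, and we enlarge $C(\Theta)$.

(ii) The lower bound $c\,\varepsilon_m$ holds for every algorithm, by Theorem 1.1. If $b>a$, then $(\ln m/m)^b\le C\varepsilon_m$ and there is nothing more to prove.

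Let $b\le a$. Both $a$ and $b$ increase strictly with $s$. Semi-optimality for the smoother ball, which contains $0$, therefore gives a $\zeta>0$ such that
$$E\|f_{\mathbf z}\|_p\le Cm^{-b-\zeta}\qquad\text{whenever } f_\mu=0 .$$
For large $m$, let $\delta^2:=\zeta\ln m/m$, take $g$ from Lemma 3.2, and put $\Omega:=\{\|f_{\mathbf z}\|_p>c_0\delta^{2b}\}$. Markov's inequality gives $\pi_g^m(\Omega)\le Cm^{-\zeta}(\ln m)^{-b}$. Since $e^{m\delta^2}=m^\zeta$, Lemma 3.1 gives
$$\rho_g^m(\Omega)^2\le C(\ln m)^{-b}\longrightarrow0 .$$
Outside $\Omega$ we have $\|g-f_{\mathbf z}\|_p>c_0\delta^{2b}$. The expected error under $\rho_g\in\mathcal M(\Theta)$ is thus at least $c(\ln m/m)^b$ for all large $m$. □
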